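# Tight Privacy Bounds for Sparse Subspace Clustering on Locally Masked Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering divides unlabeled points into groups that each span a low-dimensional subspace. Wang, Wang and Singh proposed running sparse subspace clustering (SSC) on points that have been projected and perturbed for attribute-level differential privacy. We determine, up to logarithmic factors, how small the privacy parameter $\varepsilon$ can be in *any* one-round scheme in which each user masks their own point.

We work in the fully deterministic model, with column spikiness $\mu_0$, geometric margin $B$ and large ambient dimension $d$. The threshold for the subspace detection property is $\varepsilon\approx\sqrt{\mu_0/d}\,B^{-3}$. If each point may put a small fraction of its weight on other clusters, it is $\varepsilon\approx\sqrt{\mu_0/d}\,B^{-2}$. The lower bounds hold for noiseless data, nonlinear masks and computationally unbounded decoders. Random projection, Gaussian noise and a bias-corrected Lasso attain both thresholds in polynomial time.

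## 1 Introduction

In subspace clustering, the columns of $X\in\mathbb R^{d\times N}$ lie on a union of low-dimensional subspaces, and one wants to know which columns share a subspace. SSC [3] regresses each column on the others. Its Lasso form is

$$\min_{c:\,c_i=0}\ \tfrac12\|x_i-Xc\|^2+\lambda\|c\|_1. \tag{1.1}$$

When the inradius of each cluster exceeds its subspace incoherence, the solution links $x_i$ only to points of its own cluster [14, 19].

Wang, Wang and Singh [18] studied this guarantee under dimensionality reduction and applied it to privacy. Their mechanism projects each column to $p$ dimensions, normalizes it and adds Gaussian noise. Its privacy proof treats the projection as fixed, so each user can run it alone, without a trusted curator. Up to logarithmic factors, their Corollary 4.1 states that SSC succeeds on the release when

$$\varepsilon\gtrsim\sqrt{\mu_0/d}\,\max\{B^{-2},\ B^{-11/2}p^{-1/4}\}. \tag{1.2}$$

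Here $B$ is the smaller of the inradius–incoherence gap and $r^{-1/2}$, and $r$ is the largest subspace dimension.

We ask how far such a guarantee can be pushed by changing the mask, the decoder or both.

- **Exact detection.** The optimal power of $1/B$ is $3$. In particular, no local mask satisfies (1.2) for large $p$. That bound appears to be missing a factor $p^{1/4}$, and we improve on the corrected version (Section 3.2).
- **Approximate detection.** The optimal power is $2$. Below this threshold there is a point for which no decoder can name even one true neighbor with probability above $0.6$.
- **Linear masks suffice.** Nonlinear masks gain at most logarithmic factors over random projection with Gaussian noise.

The main obstacle to the lower bounds is that attribute privacy does not make a mask smooth. A mask may read the low-order digits of its input, and noiseless subspace data satisfy exact linear relations. We show that, in the joint law of the messages, a mask's response to fine detail can be frozen while its input point is moved.

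### 1.1 Problem setup and notations

**Notations.** The columns of $X$ have unit norm and are partitioned into clusters. Cluster $\ell$ spans $\mathcal U^{(\ell)}$. For $x_i$ in cluster $\ell$, call $\nu$ *feasible* if $|\langle\nu,x_j\rangle|\le1$ for all $j\ne i$ in that cluster. As in [19], the *dual vector* $\nu_i\in\mathcal U^{(\ell)}$ is the feasible maximizer of $\langle x_i,\nu\rangle-\frac\lambda2\|\nu\|^2$.

The *subspace incoherence* $\mu_\ell$ is the maximum of $|\langle\nu_i,x_j\rangle|/\|\nu_i\|$ over $i$ inside and $j$ outside the cluster. The *inradius* $\rho_\ell$ is the smallest inradius, within $\mathcal U^{(\ell)}$, of the symmetric convex hull of the cluster with one point removed. Equivalently, $1/\rho_\ell$ is the largest norm of a vector in $\mathcal U^{(\ell)}$ that is feasible for some point of the cluster.

**Models.** The data are deterministic and noiseless. They have *margin $B$* at $\lambda$ if, for every $\ell$,

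$$\dim\mathcal U^{(\ell)}\le B^{-2},\qquad \rho_\ell-\mu_\ell\ge B,\qquad B\le\lambda<\rho_\ell/2 .$$

This is the parameter of [18], with the added requirement $\lambda\ge B$. The data have *spikiness $\mu_0$* if all entries have magnitude at most $\sqrt{\mu_0/d}$.

**Methods.** A channel $f$ is *$(\varepsilon,\delta)$-private* if

$$\Pr[f(w)\in A]\le e^\varepsilon\Pr[f(w')\in A]+\delta$$

for all events $A$ and all inputs $w,w'$ that differ in one entry.

In a *local release*, a public seed is drawn first. Each user $i$ then independently passes $x_i$ through a channel on the cube $[-\sqrt{\mu_0/d},\sqrt{\mu_0/d}]^d$. The channel may depend on $i$ and on the seed, and it must be $(\varepsilon,\delta)$-private for every seed. A *decoder* sees the seed, the messages, $B$ and $\lambda$. For each $i$ it outputs a vector in $\mathbb R^N$ whose $i$th entry is zero.

**Evaluation measures.** The *subspace detection property* (SDP) holds if every output vector is nonzero and supported on the cluster of its point. *$\gamma$-approximate detection* holds if every output vector is nonzero and has at most a fraction $\gamma$ of its $\ell_1$ norm on other clusters.

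### 1.2 Related work

The closest work is [18]. Its impossibility result concerns user-level privacy, and it gives no lower bound at the attribute level. The same authors study user-level private estimation of the subspaces in [17]. Heckel, Tschannen and Bölcskei [7] analyze compressed SSC on semi-random data without a privacy constraint.

Our mask and its bias correction come from Kenthapadi et al. [9]. The nonconvex corrected Lasso on an $\ell_1$ ball is due to Loh and Wainwright [11], and a bias-corrected selector for subspace clustering appears in [15]. What is new in our upper bound is the analysis under the geometric condition alone.

McGregor et al. [12] bound the information revealed by two-party private protocols and the accuracy of private inner products. Their bounds explain the scale $d^{-1/2}$, but they do not give the dependence on $B$. Lower bounds such as [1] concern privacy of whole records, and [5] studies per-attribute privacy with a curator. We know of no earlier lower bound for attribute-private subspace detection.

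Our proofs adapt three known ideas:

- row-by-row replacement, from invariance principles [13];
- hiding information from local protocols in a parity, as in [8];
- hypercontractive bounds for one-way communication [4, 10].

## 2 Properties of local releases

This section states three properties of private channels, proved in Appendix A. Channels here have finite output sets, and $f(y|w)$ is the probability of output $y$ on input $w$. The integer $n$ is large, and $W$ is a matrix with $n$ independent standard Gaussian rows.

**Proposition 2.1 (One entry).** *Let $f_1,\dots,f_M$ be $(\varepsilon,\delta)$-private, with $M\varepsilon\le1$. Fix all but one entry $w_v$ of the input of each $f_v$. Then*

$$\prod_v f_v(y_v|w_v)=\Big(\prod_v f_v(y_v|0)\Big)\Big(1+\sum_v a_v(y_v,w_v)+R(y,w)\Big)+e(y,w), \tag{2.1}$$

*where $|a_v|\le2\varepsilon$, $|R|=O(M^2\varepsilon^2)$ and $\sum_y|e(y,w)|=O(M\delta)$. Moreover, for each $v$,*

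$$\sum_y\Big(\sqrt{f_v(y|w_v)}-\sqrt{f_v(y|0)}\Big)^2\le8\varepsilon^2+4\delta. \tag{2.2}$$

The next proposition lets us analyze an exact isometry as if its rows were independent.

**Proposition 2.2 (Gaussian rows).** *Let $D,N\le n^{1/100}$, $d\ge2n$, $\varepsilon\le n^{-0.49}$ and $\delta\le n^{-2}$. There is a random linear isometry $\mathcal O:\mathbb R^D\to\mathbb R^d$ with the following property. For any $(\varepsilon,\delta)$-private channels $f_1,\dots,f_N$ on $\mathbb R^d$, there are $(O(\varepsilon\log n),n^{-3/2})$-private channels $f'_1,\dots,f'_N$ on $\mathbb R^n$ such that, for all unit vectors $\xi_1,\dots,\xi_N$:*

1. *with probability $1-o(1)$, $\max_i\|\mathcal O\xi_i\|_\infty^2\le C_1\log n/n$, where $C_1$ is an absolute constant;*
2. *the laws of $(f_i(\mathcal O\xi_i))_i$ and $(f_i'(W\xi_i))_i$ are $o(1)$ apart in total variation.*

Let $H_k$ be the orthonormal Hermite polynomials, and put $k_0=\lceil4\log n\rceil$. For a channel $f$ on $\mathbb R^n$, expand

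$$\sqrt{f(y|w)}=\sum_{k\in\mathbb N^n}g_k(y)\prod_iH_{k_i}(w_i).$$

Suppose $f$ is $(\varepsilon,\delta)$-private with $\delta\le\varepsilon^2$. Then (2.2) bounds the variance in each entry, and so

$$\sum_{y,k}g_k(y)^2=1,\qquad\sum_{y,k}g_k(y)^2\,|\mathrm{supp}\,k|\le12n\varepsilon^2. \tag{2.3}$$

For unit vectors $\eta,\bar\eta$, define the *frozen amplitude*

$$G(y,W)=\sum_kg_k(y)\prod_{i:\,k_i\le k_0}H_{k_i}\big((W\eta)_i\big)\prod_{i:\,k_i>k_0}H_{k_i}\big((W\bar\eta)_i\big).$$

Low degrees read the true direction $\eta$, while high degrees read the reference direction $\bar\eta$. The products are still orthonormal, so $\|G\|^2:=\sum_y\mathbb E\,G^2=1$.

**Proposition 2.3 (Freezing).** *Let $f_1,\dots,f_L,h_1,\dots,h_M$ be $(\varepsilon,\delta)$-private channels on $\mathbb R^n$, with $L+M\le n^{1/100}$, $n^{-0.7}\le\varepsilon\le n^{-0.48}$ and $\delta\le8n^{-3/2}$. Let $\eta_t,\bar\eta_t,\zeta_v$ be unit vectors. Suppose the spaces $\mathrm{span}(\eta_t,\bar\eta_t)$ are mutually orthogonal and*

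$$\sum_t\max\{\langle\eta_t,\zeta_v\rangle^2,\langle\bar\eta_t,\zeta_v\rangle^2\}\le9/16\quad\text{for all }v. \tag{2.4}$$

*Let $G_t$ be the frozen amplitude of $(f_t,\eta_t,\bar\eta_t)$, and let $h(y'|W)=\prod_vh_v(y'_v|W\zeta_v)$. Then*

$$\sum_{y,y'}\Big|\mathbb E\Big[\Big(\prod_tf_t(y_t|W\eta_t)-\prod_tG_t(y_t,W)^2\Big)h(y'|W)\Big]\Big|=O(n^{-0.4}).$$

The vectors in Proposition 2.3 may satisfy exact linear relations.

## 3 Main results

### 3.1 Privacy and utility claims

Let $\Psi\in\mathbb R^{p\times d}$ be public, with independent uniform entries $\pm p^{-1/2}$. User $i$ releases

$$y_i=\Psi x_i+z_i,\qquad z_i\sim\mathcal N(0,\sigma^2I),\qquad\sigma=\varepsilon^{-1}\sqrt{8\mu_0\log(1.25/\delta)/d}.$$

The decoder forms $\hat K=Y^\top Y-p\sigma^2I$. For each $i$ it considers the objective

$$\tfrac12(e_i-c)^\top\hat K(e_i-c)+\lambda\|c\|_1\quad\text{on}\quad\mathcal C_i=\{c:c_i=0,\ \|c\|_1\le1/B\}.$$

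It returns any approximately stationary point, meaning any $\hat c\in\mathcal C_i$ with

$$\langle\hat K(e_i-\hat c),c-\hat c\rangle\le\lambda\|c\|_1-\lambda\|\hat c\|_1+p^{-1}\|c-\hat c\|_1\quad\text{for all }c\in\mathcal C_i. \tag{3.1}$$

**Theorem 3.1 (Bias-corrected SSC).** *Let $\varepsilon,\delta\in(0,1)$. The release above is local and $(\varepsilon,\delta)$-private, and a solution of (3.1) can be found in polynomial time. There is an absolute constant $C$ with the following property. Let the data have margin $B$ and spikiness $\mu_0$, and put $\varepsilon_*=\sqrt{\mu_0\log(1.25/\delta)\log N/d}$.*

*(a) If $\varepsilon\ge C\varepsilon_*B^{-3}$ and $p=\lceil CB^{-4}\log N\rceil$, then SDP holds with probability at least $1-1/N$.*

*(b) If $0<\gamma\le1$, $\varepsilon\ge C\varepsilon_*\gamma^{-1}B^{-2}$ and $p=\lceil C\gamma^{-2}B^{-4}\log N\rceil$, then $\gamma$-approximate detection holds with probability at least $1-1/N$.*

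### 3.2 Impossibility results

In the next two theorems, $C$ is a sufficiently large absolute constant and

$$B\le1/C,\qquad C\log d\le\mu_0\le B^Cd,\qquad\delta\le d^{-2}. \tag{3.2}$$

**Theorem 3.2 (Exact detection).** *Assume (3.2) and*

$$\varepsilon\le\frac{1}{C\log^7d}\sqrt{\frac{\mu_0}{d}}\;B^{-3}.$$

*There are $N\le B^{-C}$ and $\lambda\in[B,CB]$ with the following property. For every $(\varepsilon,\delta)$-private local release and every decoder, there is a data set of $N$ points, with margin $B$ and spikiness $\mu_0$, on which SDP holds with probability at most $0.01$.*

**Theorem 3.3 (Finding one neighbor).** *Assume (3.2) and*

$$\varepsilon\le\frac{1}{C\log^2d}\sqrt{\frac{\mu_0}{d}}\;B^{-2}.$$

*There are $N\le B^{-C}$ and $\lambda\in[B,CB]$ with the following property. Consider any $(\varepsilon,\delta)$-private local release and any rule that outputs an index $\hat\jmath\neq1$. There is a data set of $N$ points, with margin $B$ and spikiness $\mu_0$, on which $x_{\hat\jmath}$ is in the cluster of $x_1$ with probability at most $0.6$.*

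An index can be sampled in proportion to the absolute weights of an output vector. So in the setting of Theorem 3.3, $0.1$-approximate detection holds with probability at most $2/3$.

Both parts of Theorem 3.1 are therefore optimal in $d$, $\mu_0$ and $B$, up to powers of $\log d$ and $\log(1/\delta)$. For well-separated data with $B\asymp r^{-1/2}$, the two thresholds are $r^{3/2}\sqrt{\mu_0/d}$ and $r\sqrt{\mu_0/d}$.

We now compare with (1.2). Take a random sign projection in the mechanism of [18], and extend the mechanism to the cube by dividing by $\max\{\|\Psi x\|,1/2\}$. This is a local release, with $\varepsilon$ changed by a constant factor. Let $p=\lceil B^{-14}\rceil$, let $\delta=d^{-2}$, and let $d$ be a large power of $1/B$. Then (1.2) would give SDP at the power $B^{-2}$, which Theorem 3.2 excludes.

The proof of that corollary appears to lose a factor $p^{1/4}$ when the noise level is substituted. Restoring it gives $\max\{p^{1/4}B^{-2},B^{-11/2}\}$, which Theorem 3.1(a) improves to $B^{-3}$.

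## 4 Proofs

We use the optimality condition for the Lasso within a cluster:

> **(KKT)** A feasible $\nu$ equals $\nu_i$ if and only if $x_i-\lambda\nu$ is a nonnegative combination of signed cluster points $\pm x_j$, $j\neq i$, with $\langle\nu,\pm x_j\rangle=1$.

### 4.1 Proof of Theorem 3.1

**Privacy and running time.** The columns of $\Psi$ have unit norm, so the $\ell_2$ sensitivity is $2\sqrt{\mu_0/d}$. Privacy follows from the Gaussian mechanism [2, Theorem A.1].

Run proximal gradient descent on $\mathcal C_i$ with step $1/\Lambda$, where $\Lambda=1+\|\hat K\|_2$. A step from $c$ to $c^+$ lowers the objective by at least $\frac\Lambda2\|c^+-c\|^2$. The point $c^+$ satisfies (3.1) with $2\Lambda\|c^+-c\|$ in place of $p^{-1}$. The objective varies by $O(\Lambda/B^2)$ on $\mathcal C_i$, so $O(\Lambda^2p^2/B^2)$ steps suffice.

**Concentration.** Fix a small constant $c_0$ and take $C$ large. In part (a), put $\gamma=1$. Write $K=X^\top X$, $A=\Psi X$ and $E=Z^\top Z-p\sigma^2I$. By Lemma B.1 and a union bound, with probability at least $1-1/(2N)$,

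$$\max_{j,k}|\hat K_{jk}-K_{jk}|=O\Big(\sqrt{\tfrac{\log N}p}+\sigma\sqrt{\log N}+\sigma^2\sqrt{p\log N}\Big)\le\tau:=c_0\gamma B^2 .$$

Also $p^{-1}\le c_0\gamma B^4\le\tau$.

**A basic inequality.** Fix $x_i$ in cluster $\ell$. Write $\rho=\rho_\ell$, $\nu=\nu_i$ and $\Gamma=\lambda B/\rho\ge B^2/\rho$. There is a $c^0\in\mathcal C_i$, supported on the cluster, with $Xc^0=x_i$ and $\|c^0\|_1\le1/\rho$.

Let $c^*$ solve (1.1) within the cluster. Put

$$h=e_i-c^*,\qquad\hat h=e_i-\hat c,\qquad u=\hat c-c^*.$$

Then $Xh=\lambda\nu$ and $\|\nu\|\le1/\rho$. We have $\frac12\le\|c^*\|_1\le1/\rho$. The upper bound follows by comparison with $c^0$, and the lower bound from $\|Xc^*\|\ge1-\lambda/\rho$.

Apply (3.1) with $c=c^0$. Note that $\langle K\hat h,c^0-\hat c\rangle=\|X\hat h\|^2\ge0$ and $\|(\hat K-K)\hat h\|_\infty+p^{-1}\le3\tau/B\le\lambda/3$. This gives $\|\hat c\|_1\le2/\rho$, and hence

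$$\|\hat h\|_1\le3/\rho,\qquad\|u\|_1\le3/\rho.$$

Let $\phi$ be the $\ell_1$ norm of $\hat c$ outside the cluster. We have $\langle Kh,c^*\rangle=\lambda\|c^*\|_1$. For $j\neq i$, the entry $|(Kh)_j|$ is at most $\lambda$ inside the cluster and at most $\lambda\mu_\ell/\rho\le\lambda-\Gamma$ outside it. So (3.1) with $c=c^*$ gives

$$\Gamma\phi\le\langle\hat K\hat h-Kh,u\rangle+p^{-1}\|u\|_1. \tag{4.1}$$

**Part (b).** Since $\hat K\hat h-Kh=(\hat K-K)\hat h-Ku$, inequality (4.1) gives

$$\|Xu\|^2+\Gamma\phi\le\tau(\|\hat h\|_1+1)\|u\|_1 .$$

Let $T=\max\{\|\hat c\|_1,\|c^*\|_1\}\ge\frac12$. The right side is at most $10\tau T^2$, and also at most $8\tau T/\rho$. The first bound gives

$$\|\hat c\|_1\ge\langle\nu,X\hat c\rangle\ge\|c^*\|_1-\|Xu\|/\rho\ge\|c^*\|_1-T/2 .$$

Hence $\|\hat c\|_1\ge T/2>0$. The second bound gives $\phi\le8c_0\gamma T\le\gamma\|\hat c\|_1$.

**Part (a).** We already know that $\hat c\ne0$. Now $\sigma\le3B^3/(C\sqrt{\log N})$. By Lemma B.1, with probability at least $1-1/(2N)$, the following hold for all indices and all $a,a'\in\bigcup_\ell\mathcal U^{(\ell)}$:

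$$|\langle\Psi a,\Psi a'\rangle-\langle a,a'\rangle|\le c_0B\|a\|\|a'\|,\qquad|\langle z_j,\Psi a\rangle|\le c_0B^2\|a\|,$$

$$|\langle z_j,\Psi\nu_i\rangle|\le c_0B^3\|\nu_i\|,\qquad|E_{jk}|\le c_0B^4 .$$

Let $u_{\rm in}$ be the part of $u$ inside the cluster. Put $t=\|Au\|$ and $\Omega=\|Xu_{\rm in}\|+\phi$. The first of the four bounds gives $\Omega\le5(t+\phi)$. Decompose

$$\hat K\hat h-Kh=-A^\top Au+X^\top b+g,$$

$$b=(\Psi^\top\Psi-I)Xh+\Psi^\top Z\hat h,\qquad g=Z^\top Ah+E\hat h-Z^\top Au .$$

The four bounds give

$$|\langle b,a\rangle|\le4c_0\Gamma\|a\|\ \text{ for }a\in\textstyle\bigcup_\ell\mathcal U^{(\ell)},\qquad\|g\|_\infty\le c_0B^2(4\Gamma+\Omega).$$

Also $p^{-1}\le c_0B^2\Gamma$ and $B^2\|u\|_1\le3\Gamma$. Substituting in (4.1),

$$t^2+\Gamma\phi\le7c_0\Gamma\Omega+15c_0\Gamma^2 .$$

Therefore $t+\phi=O(\sqrt{c_0})\,\Gamma$. The decomposition then gives $\|\hat K\hat h-Kh\|_\infty\le\Gamma/2$.

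For $j$ outside the cluster, it follows that $|(\hat K\hat h)_j|\le\lambda-\Gamma/2<\lambda-p^{-1}$. Taking $c=\hat c-\hat c_je_j$ in (3.1) forces $\hat c_j=0$. ∎

### 4.2 Proof of Theorem 3.2

**A reduction used for both lower bounds.** Put $n=\lceil C_1d\log d/\mu_0\rceil$. By (3.2), $B^{-C}\le n\le d/2$. Below, $o(1)$ refers to $B\to0$.

We will construct a random configuration of unit vectors $\xi_i\in\mathbb R^D$ with margin $B$, where $D,N=O(B^{-14})\le n^{1/100}$. The data are $x_i=\mathcal O\xi_i$, with $\mathcal O$ from Proposition 2.2. They have margin $B$, and with probability $1-o(1)$ they have spikiness $\mu_0$.

It suffices to bound the average success probability for each fixed value of the seed and of the decoder's randomness. Extend the channels to $\mathbb R^d$ by clipping entries. We may assume finite outputs, because a finite-valued function of the messages is approximated in probability by functions of finite quantizations of each message. By Proposition 2.2, we may then assume that user $i$ applies a private channel to $W\xi_i$.

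We will merge up to eight users into one channel. By composition, all resulting channels are $(\bar\varepsilon,8n^{-3/2})$-private, where

$$\bar\varepsilon=\frac{c_0B^{-3}}{\sqrt n\,\log^5n}\ \text{ for Theorem 3.2},\qquad\bar\varepsilon=\frac{c_0B^{-2}}{\sqrt{n\log n}}\ \text{ for Theorem 3.3}. \tag{4.2}$$

Here $c_0$ is any fixed small constant, provided $C$ is large. Both values lie in the range of Proposition 2.3.

In both constructions, every point except a designated *target* is listed twice. By (KKT), a repeated point is its own dual vector. Removing any one point from a cluster leaves all its distinct non-target points in place. The two copies of a point may form a cluster by themselves. We call such a cluster a *line*; its inradius is $1$.

**The construction.** Let $m$ be a large prime, and let $\chi$ be the Legendre symbol modulo $m$. Put

$$L=\lceil4\log_2m\rceil,\qquad\kappa=\frac1{30\sqrt L},\qquad\beta=\frac{1+\kappa}m,\qquad\theta=\frac{\beta L\sqrt{mL}}{m-1},\qquad B_0=\frac{\kappa^2}{\sqrt m}.$$

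Take orthonormal vectors $q_l,o_l,\pi_l,a_{l,t}$ for $l\in\mathbb Z_m$ and $t\le L$, together with further orthonormal vectors $\epsilon_1,\dots,\epsilon_{L-1}$. Let $\mathbf 1=\sum_lq_l$. The target is $x=\mathbf 1/\sqrt m$.

Choose an orthonormal basis $v_1,\dots,v_L$ of $\mathrm{span}(x,\epsilon_1,\dots,\epsilon_{L-1})$ with $\sum_tv_t=\sqrt L\,x$. Let $u_l=\sum_{l'}\chi(l-l')q_{l'}$. The standard identities for the Legendre symbol give

$$\langle u_l,\mathbf 1\rangle=0,\qquad\|u_l\|^2=m-1,\qquad\sum_l\chi(l-j)u_l=mq_j-\mathbf 1. \tag{4.3}$$

For $s\in\{\pm1\}^L$, let $\mathrm{par}(s)=\prod_ts_t$. Block $l$ has hidden bits $b_l\in\{\pm1\}^L$ and three kinds of *atoms*:

- *Carriers:* $o_l\pm(a_{l,t}+\theta b_{l,t}v_t)$, for $t\le L$.
- *Selectors:* $q_l-2o_l-\frac1L\sum_ts_ta_{l,t}+\beta\,\mathrm{par}(s)u_l$, for $s\in\{\pm1\}^L$.
- *Fillers:* $\frac14(q_l+a_{l,t})+m^{-1/2}\epsilon_{l,t}$, for $t\le L$. Here $\epsilon_{l,t}=\epsilon_t$ for $t<L$, and $\epsilon_{l,L}=q_{l+1}$.

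Each atom $w$ of block $l$ gives the two unit points $\kappa w\pm\sqrt{1-\kappa^2\|w\|^2}\,\pi_l$, each listed twice. Only the carriers depend on the bits.

The carriers make the selector $s=b_l$ a cheapest choice in block $l$, and that selector contributes $\beta\,\mathrm{par}(b_l)u_l$. For a suitable pattern of parities, these contributions add up to a substitute for block $j$, by (4.3). Block $j$ can then lie outside the target's cluster.

**Lemma 4.1.** *There is a $\lambda\in[B_0/6,B_0/2]$, depending only on $m$, with the following property. Suppose $\mathrm{par}(b_l)=\chi(l-j)$ for all $l\ne j$. Let the main cluster consist of $x$ and all blocks $l\ne j$, and split block $j$ into lines. Then the configuration has margin $B_0/6$ at $\lambda$.*

*Proof.* **Inradius.** The main cluster lies in the space $\mathcal U$ spanned by all the $q_l$ and $\epsilon_t$, and by $o_l,\pi_l,a_{l,t}$ for $l\neq j$. This space has dimension at most $(L+3)m\le B_0^{-2}$.

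Let $z\in\mathcal U$ have inner product of magnitude at most $\kappa$ with every non-target point of the cluster. Put $T=1+\theta\|z\|$. For $l\neq j$, we get $|\langle z,\pi_l\rangle|\le1$, and $|\langle z,w\rangle|\le1$ for every atom $w$ of block $l$. The three kinds of atoms now control all coordinates of $z$:

- The carriers give $|\langle z,o_l\rangle|\le1$ and $|\langle z,a_{l,t}\rangle|\le T$.
- The selectors average to $q_l-2o_l$, so $|\langle z,q_l\rangle|\le3$.
- The fillers of block $j-1$ bound the coordinates along $\epsilon_1,\dots,\epsilon_{L-1},q_j$ by $2T\sqrt m$.

Thus $\|z\|^2\le11m+5LmT^2\le6LmT^2$. Since $\theta\sqrt{Lm}=o(1)$, we get $\|z\|\le3\sqrt{Lm}$. So the non-target points span $\mathcal U$, and the inradius is at least $\kappa/(3\sqrt{Lm})=10B_0$.

**The target's dual vector.** Put $\alpha=3/(1+(L-1)\beta)$ and

$$\nu=\alpha(\mathbf 1-q_j)+\sum_{l\ne j}\Big(o_l-\alpha\beta L\sum_tb_{l,t}a_{l,t}\Big).$$

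The choice of $\theta$ gives $\theta\langle\nu,v_t\rangle=\alpha\beta L$. Consider a block $l\ne j$. Every carrier has inner product $1$ with $\nu$, and every filler has inner product $\frac34+o(1)$. Selector $s$ has inner product

$$\alpha-2+\alpha\beta\big(\langle s,b_l\rangle-\mathrm{par}(s)\,\mathrm{par}(b_l)\big).$$

This equals $1$ at $s=b_l$. For any other $s$ it lies in $(0,1]$, because $\langle s,b_l\rangle\le L-2$. Hence $\nu/\kappa$ is feasible for the target.

Give weight $1$ to the selector $s=b_l$. Give weights $c^\pm$ to the carriers $o_l\pm(b_{l,t}a_{l,t}+\theta v_t)$, where

$$c^++c^-=(2-\kappa/\alpha)/L,\qquad c^+-c^-=1/L+\kappa\beta L .$$

Both weights are positive. Sum these weighted atoms over $l\ne j$ and add $(\kappa/\alpha)\nu$. The $o_l$ and $a_{l,t}$ components cancel. By (4.3), what remains is

$$(1+\kappa)(\mathbf 1-q_j)+\beta(mq_j-\mathbf 1)+(m-1)(c^+-c^-)\theta\sqrt L\,x .$$

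Since $\beta m=1+\kappa$, this equals $Z_0x$, where $Z_0\in[\sqrt m,2\sqrt m]$ depends only on $m$. Each atom is a positive combination of its two points. So by (KKT), $\nu/\kappa$ is the target's dual vector at

$$\lambda=\kappa^2/(\alpha Z_0)\in[B_0/6,B_0/2].$$

**Incoherence.** An atom of block $l$ is the sum of two vectors. One lies in $\mathrm{span}(q_l,o_l,a_{l,1},\dots,a_{l,L})$ and has norm at most $2.3$. The other has norm at most $1.04/\sqrt m$. So points in different blocks have inner product at most $5\kappa^2/\sqrt m=5B_0$ in magnitude. This covers the dual vectors of all repeated points in the main cluster.

The vector $\nu$ is orthogonal to $q_j,o_j,\pi_j,a_{j,t}$ and $u_j$. Its inner product with a point of block $j$ is therefore at most $3\kappa/\sqrt m$ in magnitude, while $\|\nu\|\ge\sqrt m$. So the main cluster has incoherence at most $5B_0$.

Finally, let $\xi$ be a point of block $j$ and let $\xi'$ be any different point. From the list of atoms, $\|\xi\pm\xi'\|\ge2\kappa/L$. So each line has gap at least $2\kappa^2/L^2\ge B_0$. ∎

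**The hard distribution.** Choose the largest prime $m$ with $B_0/6\ge B$. By Bertrand's postulate, $B\asymp1/(L\sqrt m)$. Therefore

$$\theta\asymp(L/m)^{3/2}=O(B^3\log^{9/2}n).$$

Take $m^2$ mutually orthogonal copies of the construction, so that $N=O(m^7)$. In each copy, independently, choose $j$ uniformly. Then draw each $b_l$ independently with probabilities

$$2^{-L}\big(1+\chi(l-j)\,\mathrm{par}(b_l)\big).$$

Lemma 4.1 applies to every outcome.

**Lemma 4.2.** *Fix the bits of all blocks but one. Let $P_b$ be the law of all the messages when the remaining block has bits $b$. Then*

$$\Big\|2^{-L}\sum_b\mathrm{par}(b)P_b\Big\|_1\le2^{-L}+O(n^{-0.4}).$$

*Proof.* Call the block $l$, and condition on $Wo_l$ and $W\pi_l$. Put

$$\eta_t^\pm=(a_{l,t}\pm\theta v_t)/\sqrt{1+\theta^2}.$$

Eight users hold the $t$th pair of carriers. Together they form one channel $f_t$ with input $W\eta_t^{b_t}$, and the channel itself does not depend on $b$. The planes $\mathrm{span}(a_{l,t},v_t)$ are mutually orthogonal.

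Every other user applies a channel to $W\zeta$, where $\zeta$ is the normalized component of their point orthogonal to $o_l$ and $\pi_l$. The projection of $\zeta$ on $\mathrm{span}(a_{l,1},\dots,a_{l,L})$ has norm at most $1/\sqrt2$. So the sum in (2.4) is at most $(1/\sqrt2+\theta)^2<9/16$.

Apply Proposition 2.3 with $\eta_t=\eta_t^{b_t}$ and $\bar\eta_t=\eta_t^+$, and call the amplitudes $G_t^{b_t}$. Up to $O(n^{-0.4})$, the signed measure in the lemma is

$$2^{-L}\,\mathbb E\Big[h(y'|W)\prod_t\big((G_t^+)^2-(G_t^-)^2\big)\Big].$$

Take absolute values inside the expectation and sum over $y'$, which removes $h$. The remaining factors are independent. By Cauchy–Schwarz, the $\ell_1$ norm is at most $\prod_t\|G_t^+-G_t^-\|$.

Let $\varrho=\langle\eta_t^+,\eta_t^-\rangle\ge1-2\theta^2$. The $k$th basis functions in $G_t^+$ and $G_t^-$ have inner product at least $\varrho^{k_0|\mathrm{supp}\,k|}$. Basis functions with different $k$ are orthogonal. By (2.3) and (4.2),

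$$\|G_t^+-G_t^-\|^2\le2k_0(1-\varrho)\cdot12n\bar\varepsilon^2\le48k_0\theta^2n\bar\varepsilon^2\le\tfrac14 .\qquad∎$$

**Completing the proof.** Replace the bits of the $m^3$ blocks by uniform bits, one block at a time. By Lemma 4.2, the joint law of the messages and the indices $j$ changes by at most $m^3(2^{-L}+O(n^{-0.4}))=o(1)$. After the replacement, the messages are independent of the indices.

For each target, take the first index in the support of its output vector. SDP requires this index to exist and to lie in the target's own copy, outside block $j$. For messages independent of the indices, this happens for all targets with probability at most $(1-1/m)^{m^2}=o(1)$. ∎

### 4.3 Proof of Theorem 3.3

We use the reduction of Section 4.2.

**The construction.** Let $m$ be the largest multiple of $5$ with $\lambda:=1/(10\sqrt m)\ge B$. Take orthonormal vectors $x,a_1,a_1',a_2,a_2'$, together with $m$ groups of $m^3$ further orthonormal *dictionary vectors*.

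Choose one vector $q_l$ uniformly from each group, and let $S=\{q_1,\dots,q_m\}$. Define the orthonormal vectors

$$\varphi=\frac1{\sqrt m}\sum_lq_l,\qquad\psi=\frac1{\sqrt m}\Big(2\sum_{l\le m/5}q_l-\frac12\sum_{l>m/5}q_l\Big).$$

Choose $t^*\in\{1,2\}$ uniformly. Put $w_{t^*}=\frac35\varphi+\frac45\psi$ and $w_{3-t^*}=\frac45\varphi-\frac35\psi$. Define the unit vectors

$$b_t=\alpha(x+w_t)+\beta(a_t+a_t'),\qquad\text{where }\beta=\sqrt{\tfrac12-\alpha^2}\ \text{ and }\ \alpha\sqrt m=5(1+2\beta).$$

For large $m$, this gives $\alpha\sqrt m\in[12,13]$.

The data consist of the target $x$, listed first, and two copies each of $b_t,a_t,a_t'$ and all dictionary vectors. The main cluster consists of $x$, $b_{t^*}$, $a_{t^*}$, $a'_{t^*}$ and $S$. All other points form lines.

**Lemma 4.3.** *This configuration has margin $\lambda$ at $\lambda$.*

*Proof.* Drop the subscript $t^*$. The main cluster spans a space of dimension $m+3$. A vector $z$ in this space that is feasible for the target has coordinates of magnitude at most $1$ along $a$, $a'$ and $S$. It also satisfies

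$$|\langle z,x\rangle|\le(1+2\beta)/\alpha+\sqrt m=1.2\sqrt m .$$

So $\|z\|\le2\sqrt m$, and the inradius is at least $5\lambda$.

Let $\nu=\sqrt m(\frac45x-\varphi)-a-a'$. It has inner product $1$ with $b$, and $-1$ with $a$, $a'$ and each $q_l$. With $c=(1-\frac45\lambda\sqrt m)/\alpha$,

$$x-\lambda\nu=c\,b-(c\beta-\lambda)(a+a')-\sum_l\big(c\alpha\langle w,q_l\rangle-\lambda\big)q_l .$$

We have $c\alpha=0.92$ and $\langle w,q_l\rangle\ge1/(5\sqrt m)=2\lambda$, so the coefficients in parentheses are positive. By (KKT), $\nu$ is the target's dual vector. It is orthogonal to every point outside the cluster.

The repeated points of the main cluster have inner products $O(1/m)$ with outside points. Each line has incoherence at most $1/\sqrt2$. ∎

**Bounding the information.** Condition on $Wx$. The two holders of $b_t$ form one channel with input $W\eta_t$, where

$$\eta_t=\sqrt{1-\vartheta^2}\,\bar\eta_t+\vartheta w_t,\qquad\bar\eta_t=\frac{a_t+a_t'}{\sqrt2},\qquad\vartheta=\frac{\alpha}{\sqrt{1-\alpha^2}}=O(m^{-1/2}).$$

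The target's input is now constant. All other users satisfy (2.4), and their joint channel $h$ does not depend on $(S,t^*)$. By Proposition 2.3, at a cost of $o(1)$ we may let $(y,y',W)$ have density $G_1^2G_2^2h$.

Write $\omega=(y,W\bar\eta_1,W\bar\eta_2)$ and $U=(Ww_1,Ww_2)$. Then $G_1^2G_2^2=\Phi(\omega,U)$ for a function $\Phi$ that does not depend on $(S,t^*)$. Let $\bar\Phi(\omega)=\mathbb E_U\Phi(\omega,U)$.

Only Hermite factors of degree at most $k_0$ depend on $U$, and $H_k'=\sqrt kH_{k-1}$. So (2.3) gives

$$\sum_{y_t}\mathbb E\|\nabla_UG_t\|^2\le12\vartheta^2k_0n\bar\varepsilon^2 .$$

By Lemma B.2 and (4.2),

$$\sum_y\mathbb E\big[\Phi\log(\Phi/\bar\Phi)\big]\le48\vartheta^2k_0n\bar\varepsilon^2\le m/40 .$$

The negative part of this integral is at most $1$. So the event $\Phi>e^m\bar\Phi$ has probability at most $1/20$.

Let $\mathbb Q$ be the probability law with density $\bar\Phi h$. It does not depend on $(S,t^*)$. Under $\mathbb Q$, the images of the dictionary vectors under $W$ are independent standard Gaussian vectors, independent of $\omega$. Define

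$$R_{S,t^*}=\frac{\Phi}{\bar\Phi}\,\mathbb 1\{\Phi\le e^m\bar\Phi\},\qquad\bar R=\mathbb E_{\mathbb Q}[R_{S,t^*}\mid\omega]\le1 .$$

The function $\bar R$ does not depend on $(S,t^*)$ either. The success probability is at most

$$\tfrac1{20}+o(1)+\mathbb E_{S,t^*}\mathbb E_{\mathbb Q}\big[R_{S,t^*}\mathbb 1\{\hat\jmath\text{ is in the main cluster}\}\big]. \tag{4.4}$$

**A second moment bound.** Fix $t^*$ and drop it from the notation. Let $S'$ be an independent copy of $S$. The overlap $V=|S\cap S'|$ is binomial with parameters $m$ and $m^{-3}$.

The $2\times2$ matrix $(\langle w_t,w'_{t'}\rangle)$ is a sum of $V$ rank-one matrices, each of norm at most $5/m$. Its norm $\varrho$ is therefore at most $5V/m$. Apply Lemma B.3 conditionally on $\omega$. Since $0\le R_S\le e^m$ and $\bar R\le1$,

$$\mathbb E_{\mathbb Q}[R_SR_{S'}]\le e^{2m\varrho}\le e^{10V}.$$

If $V=0$, the left side equals $\mathbb E_{\mathbb Q}\bar R^2$. It follows that, for every dictionary vector $q$,

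$$\mathbb E_{\mathbb Q}(\mathbb E_SR_S-\bar R)^2\le\mathbb E\big[e^{10V}\mathbb 1\{V\ge1\}\big]=O(m^{-2}),\qquad\mathbb E_{\mathbb Q}\big(\mathbb E_S[R_S\mid q\in S]\big)^2=O(1).$$

By the first bound, guesses among $b_{t^*},a_{t^*},a_{t^*}'$ contribute at most $\frac12+O(1/m)$ to (4.4). This is because the two values of $t^*$ give disjoint sets of guesses.

By the second bound and Cauchy–Schwarz, guesses in $S$ contribute at most

$$O(m^{-3})\sum_q\sqrt{\mathbb Q(\hat\jmath\text{ is a copy of }q)}\le O(m^{-3})\sqrt{m^4}=O(1/m).$$

So (4.4) is at most $0.55+o(1)$. ∎

## 5 Conclusion

For one-round local releases, projection with Gaussian noise is an optimal mask for subspace detection, up to logarithmic factors. Removing every false connection costs a further factor $1/B$ in the privacy parameter, compared with removing most of the false weight at each point.

The lower bounds require $d/\mu_0$ to be a large power of $1/B$, which we have not optimized, and they require $\mu_0\gtrsim\log d$. They do not cover interactive protocols, a trusted curator, or privacy that relies on a secret projection. We have not determined the optimal dependence on $\gamma$ between the two thresholds.

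## Appendix A Technical proofs on local releases

**Proof of Proposition 2.1.** Clip $f_v(y|w_v)$ to the interval $[e^{-\varepsilon}f_v(y|0),\,e^\varepsilon f_v(y|0)]$. Write the result as $f_v(y|0)(1+a_v)$, so that $|a_v|\le2\varepsilon$. By privacy, clipping changes $f_v$ by at most $2\delta$ in $\ell_1$.

Replacing the factors of the product one at a time, and then expanding $\prod_v(1+a_v)$, gives (2.1). For (2.2), use $(\sqrt s-\sqrt t)^2\le|s-t|$ for the clipping error and $|\sqrt{1+a}-1|\le|a|$ for the rest. ∎

**Proof of Proposition 2.2.** We append two groups of rows to $W$ to make its columns exactly orthogonal. Put $n_2=\lceil n^{0.6}\rceil$ and $n_3=D\lceil n^{0.4}\rceil$. Let

$$\Sigma_2=I+(nI-W^\top W)/n_2,$$

and let $W_2$ have $n_2$ independent $\mathcal N(0,\Sigma_2)$ rows. Let

$$\Sigma_3=I+(n_2\Sigma_2-W_2^\top W_2)/n_3.$$

The two differences in parentheses have expected squared Frobenius norms $O(nD^2)$ and $O(n_2D^2)$. So with probability $1-o(1)$, both $\Sigma_2$ and $\Sigma_3$ have spectrum in $[\frac12,2]$. If this fails, let $\mathcal O$ be any isometry.

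Otherwise, let $W_3$ stack $n_3/D$ copies of $\sqrt D\,Q\Sigma_3^{1/2}$, where $Q$ is a uniformly random orthogonal matrix. Then

$$W^\top W+W_2^\top W_2+W_3^\top W_3=(n+n_2+n_3)I .$$

Obtain $\mathcal O$ by stacking the three matrices, dividing by $\sqrt{n+n_2+n_3}$ and padding with zeros. Before scaling, every entry of every $\mathcal O\xi_i$ is sub-Gaussian with a constant parameter. This proves claim 1.

For claim 2, first replace the entries coming from $W_3$ by zeros. This changes the law of the messages by $O(Nn_3(\varepsilon+\delta))=o(1)$.

Next condition on $W$, and go through the rows of $W_2$. In each row, replace the users' entries by independent entries with the same marginals. By (2.1), each row costs $O(N^2\varepsilon^2+N\delta)$, so the total cost is $o(1)$.

User $i$ can now generate these entries alone, because their variance is $1+(n-\|W\xi_i\|^2)/n_2$. Accordingly, define $f_i'(w)$ in three steps:

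1. Clip $1+(n-\sum_k\min\{w_k^2,10\log n\})/n_2$ to $[\frac12,2]$.
2. Append to $w$ a list of $n_2$ independent centered Gaussian entries with this variance.
3. Scale and pad as above, and apply $f_i$.

With probability $1-o(1)$, neither truncation has any effect for any user. This proves claim 2.

It remains to check privacy. Changing one entry of $w$ changes the variance by $O(\log n/n_2)$. So the appended entries can be coupled to differ in $O(\log n)$ places, except with probability $n^{-2}$. Group privacy then shows that $f_i'$ is $(O(\varepsilon\log n),n^{-3/2})$-private. ∎

**Proof of Proposition 2.3.** *One row.* Let $\omega$ be a single standard Gaussian row. For $k\in\mathbb N^L$, write $H_k(w)=\prod_tH_{k_t}(w_t)$. Define

$$\mathcal IH_k=\prod_tH_{k_t}(\langle\omega,\eta_t\rangle).$$

Define $\mathcal JH_k$ in the same way, but with $\bar\eta_t$ in place of $\eta_t$ whenever $k_t>k_0$.

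Factors with different $t$ are independent. Hermite polynomials of different degrees are orthogonal, whichever unit directions they read. So $\mathcal I$ and $\mathcal J$ are $L^2$ isometries that fix constants.

By the Hermite addition formula,

$$\mathbb E\big[\mathcal IH_k\cdot H_j(\langle\omega,\zeta_v\rangle)\big]=\mathbb 1\Big\{\sum_tk_t=j\Big\}\sqrt{\frac{j!}{\prod_tk_t!}}\ \prod_t\langle\eta_t,\zeta_v\rangle^{k_t},$$

and similarly for $\mathcal J$. The two maps agree in total degree at most $k_0$. The multinomial theorem and (2.4) therefore give, for every $F$ and every function $a$ of $\langle\omega,\zeta_v\rangle$,

$$\big|\mathbb E[a\,(\mathcal I-\mathcal J)F]\big|\le2(3/4)^{k_0}\|a\|_2\|F\|_2\le\tfrac2n\|a\|_2\|F\|_2. \tag{A.1}$$

*All rows.* Regard $\prod_t\sqrt{f_t}$ as a function of $y$ and of $n$ rows in $\mathbb R^L$. Applying $\mathcal I$ in every row gives $\prod_t\sqrt{f_t(y_t|W\eta_t)}$. Applying $\mathcal J$ in every row gives $\prod_tG_t$. We switch one row at a time.

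At row $i$, apply the current maps in all other rows. Write the result as $F_0+F_1$, where $F_0$ is its mean over row $i$. Let $\|\cdot\|_i$ denote the $L^2$ norm in that row. The maps are isometries, so (2.2) and the Efron–Stein inequality give

$$\sum_y\mathbb E\,F_0^2\le1,\qquad\sum_y\mathbb E\|F_1\|_i^2\le12L\varepsilon^2 .$$

The switch changes the squared amplitude by

$$\Delta=2F_0(\mathcal I-\mathcal J)F_1+\big[(\mathcal IF_1)^2-(\mathcal JF_1)^2\big].$$

Both terms have mean zero over row $i$. Expand $h$ in row $i$ by (2.1), as $h_0(1+\sum_va_v+R)+e$. By (A.1),

$$\Big|\mathbb E_\omega\Big[\Delta\Big(1+\sum_va_v+R\Big)\Big]\Big|\le O\Big(\frac{M\varepsilon}n+M^2\varepsilon^2\Big)|F_0|\,\|F_1\|_i+O(M\varepsilon)\|F_1\|_i^2 .$$

Multiply by $h_0$, which sums to $1$ over $y'$. Then sum over $y$, average over the other rows and apply Cauchy–Schwarz. The term $e$ contributes $O(M\delta)$, because $\sum_y\mathbb E|\Delta|\le2$. So one switch costs

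$$O\big(M\sqrt L\,\varepsilon^2/n+M^2\sqrt L\,\varepsilon^3+ML\varepsilon^3+M\delta\big)=O(n^{-1.4}).$$

Summing over the $n$ rows completes the proof. ∎

## Appendix B Some standard inequalities

**Lemma B.1** ([16], Chapters 2–4). *Let $\Psi$ and $Z$ be as in Section 3.1. Fix an $r$-dimensional subspace $\mathcal U$, indices $j,k$, and $t\ge1$ with $r+t\le p$. With probability $1-O(e^{-t})$, for all unit $a,a'\in\mathcal U$,*

$$|\langle\Psi a,\Psi a'\rangle-\langle a,a'\rangle|=O\big(\sqrt{(r+t)/p}\big),\qquad|\langle z_j,\Psi a\rangle|=O(\sigma\sqrt{r+t}),$$

$$|(Z^\top Z-p\sigma^2I)_{jk}|=O(\sigma^2\sqrt{pt}).$$

**Lemma B.2** (Gaussian logarithmic Sobolev inequality [6]). *Under the standard Gaussian measure,*

$$\mathbb E\big[F^2\log(F^2/\mathbb EF^2)\big]\le2\,\mathbb E\|\nabla F\|^2 .$$

**Lemma B.3** (Nelson's hypercontractivity; see [6]). *Let $U,U'$ be jointly Gaussian vectors, each standard, whose cross-covariance has operator norm $\varrho$. Then, for nonnegative $F$ and $F'$,*

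$$\mathbb E[F(U)F'(U')]\le\|F\|_{1+\varrho}\|F'\|_{1+\varrho}.$$
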